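# Random Forest Prediction Intervals with a Finite-Sample Guarantee and Nearly Oracle Width

Claude

*Autonomous unpublished manuscript*

**Abstract**

Out-of-bag prediction intervals let a random forest use every training case, but their coverage rests on assumptions. Split conformal intervals are valid for every distribution, but withhold cases from the forest and tend to be wider. We show that this trade-off can be almost entirely removed. We construct an interval centered at the ordinary forest grown on all $n$ cases. Its coverage, conditional on the training data, is guaranteed in finite samples for every distribution and every tree-growing rule. Suppose the response has a bounded conditional density and finite moments. Then, outside a vanishing set of nominal levels, the average width differs from the oracle width by at most $n^{-1/2+\eta}$, for any prescribed $\eta>0$. The forest need not be consistent, and the dimension is unrestricted. The exponent $1/2$ is optimal, whereas split conformal inference can lose order $n^{-1/3}$ however the sample is divided. For a forest that converges at any polynomial rate, the interval is, again at typical levels, as precise to first order as one calibrated on $n$ additional cases.

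**Keywords:** bagging; conformal inference; interval width; out-of-bag prediction errors; training-conditional coverage.

## 1 Introduction

Zhang et al. (2020) compared two ways of attaching a constant-width prediction interval to a random forest (Breiman, 2001). The out-of-bag (OOB) interval uses all cases for both fitting and calibration, and they proved it asymptotically valid when the forest is consistent. The split conformal (SC) interval has a finite-sample guarantee, but was wider on almost all of their 60 datasets. Their paper ends by weighing the guarantee against the width. We ask how much width the guarantee really has to cost.

Formally, let $\mathcal C_n$ consist of cases $Z_i=(X_i,Y_i)$, $i=1,\dots,n$, drawn independently from a distribution $\mathbb G$ on $\mathbb R^p\times\mathbb R$. Write $\mathbb G\varphi=\int\varphi\,d\mathbb G$, and let $f$ be the forest grown on $\mathcal C_n$. The training-conditional, or Type II, coverage of an interval $\mathcal I$ is
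$$c(\mathcal I)=\mathbb G\{(x,y):y\in\mathcal I(x)\},$$
with the training data and all algorithmic randomness held fixed. We want $c(\mathcal I)\ge1-\alpha$ with probability at least $1-\delta$, whatever $\mathbb G$ is. An oracle who knew $\mathbb G$ would report $f(x)\pm q(1-\alpha)$, where
$$G(t)=\mathbb G\{|y-f(x)|\le t\},\qquad q(u)=\inf\{t:G(t)\ge u\}.$$

An SC interval with $k$ calibration cases pays about $k^{-1/2}$ for calibration, and can pay $k/n$ for the cases lost to fitting. The sum is at least of order $n^{-1/3}$. Our method starts from an SC interval that spends nearly all cases on calibration. It then returns those cases to the forest in rounds, keeping mainly the ones near the endpoints of the current interval. The retained cases certify that the refits have not reduced coverage. We call the result an *audited* interval.

The main difficulty is to bound its width. The retained cases are selected by their responses and by earlier forests, so stability of bagging under random deletions (Soloff et al., 2024) does not apply. We prove that a case is unlikely to be retained unless its OOB error is close to the radius being tested. This holds for arbitrary bounded trees.

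Section 2 constructs the interval, and Section 3 states its properties. Section 4 compares it with other methods and credits the ideas it borrows. Section 5 discusses limitations. Proofs are in the Supplemental Materials.

## 2 Constructing Audited Prediction Intervals

### 2.1 Forests with Inclusion Probabilities

A *tree* is the output of any measurable, possibly randomized, rule that maps a list of cases to a prediction function. The trees of Breiman's algorithm, with any *mtry* and *nodesize*, are the main example. The forest $f$ averages $B$ trees grown on independent bootstrap samples of size $n$.

We also need auxiliary forests that omit specified cases. Put $n_*=\lfloor0.7n\rfloor$. For $\theta\in[0,1]^n$, a $\theta$-tree is grown as follows.

1. Form a set $S$ by including each case $i$ independently with probability $\theta_i$.
2. Draw $n$ indices with replacement from $\{1,\dots,n\}$.
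3. If $|S|<n_*$, or more than $n_*$ distinct indices were drawn, output the zero function. Otherwise assign distinct, randomly chosen cases of $S$ to the distinct indices, and grow a tree on the resulting list.

A $\theta$-forest averages $B$ independent $\theta$-trees. Let $F(x;\theta)$ be its expected prediction given $\mathcal C_n$. It uses no case with $\theta_i=0$. When $\theta\equiv3/4$, a $\theta$-tree is an ordinary bootstrap tree except with exponentially small probability.

### 2.2 Shrinking Holdout Sets

Let $n\ge3$. Fix $\varepsilon\in(0,1/20)$ and define
$$M=\lceil n^\varepsilon\rceil,\quad J=\lceil\varepsilon^{-2}\rceil,\quad\rho=\frac1{7M},\quad h_\ell=\rho^\ell,\quad\lambda=\frac{\log^2n}{\sqrt n}.$$
Suppose $\lambda\le\rho/4$, as holds for large $n$. Let $L$ be the largest $\ell$ with $h_\ell\ge2\lambda$, so that $1\le L\le1/(2\varepsilon)$. Give each case an independent uniform mark $U_i\in(0,1)$.

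For a candidate radius $r>0$, set $\Lambda_0\equiv1$ and perform the following steps for $\ell=1,\dots,L$.

1. Put $\pi_\ell(z)=h_\ell/\Lambda_{\ell-1}(z)$. Define the *holdout set* and the *pool* by
$$H_\ell=\{i:U_i\le\pi_\ell(Z_i)\},\qquad H_\ell^+=\{i:U_i\le\pi_\ell(Z_i)/\rho\}.$$
2. Assign each $i\in H_\ell^+$ to group $\lceil U_i/(7\pi_\ell(Z_i))\rceil\in\{1,\dots,M\}$. Flag it if $\lceil U_i/\pi_\ell(Z_i)\rceil\equiv1\pmod7$. Thus $H_\ell$ consists of the flagged members of group 1.
3. For a set $A$ of groups, let $\theta_i^A=0$ for flagged members of those groups and $\theta_i^A=7/8$ for their other members. Let $\theta_i^A=3/4$ for all remaining cases. Grow a $\theta^A$-forest $f_{\ell,A}$ for every $A\ni1$ with $|A|\le J$, and put
$$f_\ell=f_{\ell,\{1\}},\qquad b_\ell=\max_A|f_{\ell,A}-f_\ell|.$$
4. Set
$$\Lambda_\ell(x,y)=\max\left\{\Lambda_{\ell-1}(x,y),\ \frac{\big||y-f_\ell(x)|-r\big|+b_\ell(x)}{h_\ell}\right\}.$$

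We call this the *run* for $r$. Note that $\pi_{\ell+1}\le\rho\pi_\ell$, so $H_{\ell+1}^+\subset H_\ell$. The forests of round $\ell$ are computed from independent random seeds and the marked cases outside $H_\ell$, listed in order of their marks.

The intuition is as follows. A round at scale $h$ holds out a fraction $h$ of the cases within distance $h$ of an endpoint. Omitting these $nh^2$ cases should move the forest by about $h$, which changes coverage only near the endpoints. Each held-out case there receives weight $1/(nh)$. The change in coverage is therefore estimated with variance about $1/n$ in every round.

### 2.3 Audited Prediction Intervals

Grow an ordinary forest $f_0$ on the cases with $U_i>1-1/\log n$, taking $f_0=0$ if there are none. Let $n_0$ be the number of other cases, and let $j$ be the smallest integer with
$$\mathbb P\{\mathrm{Bin}(n_0,1-\alpha)\ge j\}\le\delta.$$
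Let $r_0$ be the $j$th smallest of their absolute residuals, rounded up to a positive multiple of $1/n$. Set $r_0=\infty$ if $j>n_0$. Write $c_0$ for the coverage of the SC interval $f_0\pm r_0$.

For a run with radius $r$, define
$$g_0=1\{|y-f_0(x)|\le r_0\},\qquad g_\ell=1\{|y-f_\ell(x)|\le r\},\qquad u_\ell=(g_\ell-g_{\ell-1})1\{\pi_\ell\ge2\lambda\}.$$
*Accept* $r$ if
$$W_r=\sum_{\ell=1}^L\ \sum_{i:\ \pi_\ell(Z_i)/2<U_i\le\pi_\ell(Z_i)}\log\left(1+\frac{\lambda u_\ell(Z_i)}{\pi_\ell(Z_i)}\right)\ \ge\ 8\log n.\tag{1}$$
The allowance for recentering at $f$ is
$$a_r(x)=\frac{2\lambda}\rho D_r(x)\{1+2D_r(x)\},\qquad D_r(x)=\max_{1\le\ell\le L}\frac{|f_\ell(x)-f(x)|+b_\ell(x)}{h_\ell}.\tag{2}$$

Choose a spacing $s\ge2/n$ and an independent uniform $V\in(0,1)$. Test the radii $(k-V)s\le n$, $k=1,2,\dots$, and let $\hat r$ be the smallest one accepted. The audited interval is
$$\mathcal I(x)=[f(x)-R(x),\ f(x)+R(x)],\qquad R(x)=\hat r+a_{\hat r}(x).\tag{3}$$
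If no radius is accepted, or $r_0>n$, or $\lambda>\rho/4$, use $R=r_0+|f_0-f|$ instead.

## 3 Properties of Audited Prediction Intervals

We use the following conditions. Only the first is needed for validity.

**(c.1)** The cases are independent draws from $\mathbb G$.

**(c.2)** Given $X$, the response has a density bounded by a constant $K\ge1$.

**(c.3)** A tree's predictions are bounded in absolute value by $\max(1,\max_i|Y_i|)$. Each moment of $Y$ is bounded uniformly in $n$, and $B\ge n^2$.

**(c.4)** The distribution $\mathbb G$ and the tree-growing rule are fixed. For some function $m$ and some $\gamma\in(0,1]$, the forest with $B=\infty$ satisfies $\mathbb E\,\mathbb G(f-m)^2=O(n^{-\gamma})$.

Breiman's trees average responses, so they automatically obey the bound in (c.3). Under (c.1)–(c.3), the distribution, the dimension and the rule may all change with $n$. No additive error model is assumed.

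**Theorem 1.** *Under (c.1), for every tree-growing rule, every $B$, every $n\ge3$ and all $\alpha,\delta\in(0,1)$,*
$$\mathbb P\{c(\mathcal I)\ge c_0\}\ge1-n^{-2}.$$

The audited interval thus inherits the guarantees of the initial SC interval, although its center has been fitted to all the calibration cases.

**Corollary 1.** *Under (c.1),*
$$\mathbb P\{c(\mathcal I)\ge1-\alpha\}\ge1-\delta-n^{-2}.$$
*If instead $j=\lceil(n_0+1)(1-\alpha)\rceil$, the marginal (Type I) coverage is at least $1-\alpha-n^{-2}$.*

The term $n^{-2}$ can be absorbed by reducing $\delta$ or $\alpha$.

We turn to width, with $\delta$ fixed. Say that a statement holds *at typical levels* if its probability tends to one uniformly over $\alpha\in E_n$, for some deterministic sets $E_n\subset(0,1)$ whose Lebesgue measure tends to one.

**Theorem 2.** *Assume (c.1)–(c.3), and take $s=n^{-1/2+8\varepsilon}$. At typical levels,*
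$$|c(\mathcal I)-(1-\alpha)|\le n^{-1/2+10\varepsilon}\qquad\text{and}\qquad\mathbb G\,|R-q(1-\alpha)|\le n^{-1/2+10\varepsilon}.\tag{4}$$

Theorem 2 is the main result. It covers fully grown greedy trees with the ordinary bootstrap, whether or not the forest converges. The procedure does not use $K$. Section 4.1 shows that no valid method can improve the exponent $1/2$.

**Theorem 3.** *Assume (c.1)–(c.4), and take $\varepsilon\le\gamma/200$ and $s=1/(\sqrt n\log n)$. There is a constant $C$ such that, at typical levels, $\hat r$ exists and*
$$0\le c(\mathcal I)-c_0\le Cs,\qquad|G(\hat r)-c_0|\le Cs,\qquad\mathbb G\,|R-\hat r|\le s.$$

Given $n_0$, the variable $c_0$ is within $2K/n$ of a $\mathrm{Beta}(j,n_0+1-j)$ variable. Since $n_0/n\to1$ in probability,
$$\frac{\sqrt n\,\{c_0-(1-\alpha)\}}{\sqrt{\alpha(1-\alpha)}}\xrightarrow{d}N(z_\delta,1),$$
where $z_\delta$ is the upper $\delta$ quantile of the standard normal law. The same limit results from fitting $f$ to all $n$ cases and calibrating it on $n$ *new* cases. As $s=o(n^{-1/2})$, Theorem 3 matches this benchmark, including the constant, without the second sample.

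Exceptional levels can be excluded when no case has much more than its share of influence. Let $\vartheta_1,\dots,\vartheta_n$ be independent, equal to $0$ with probability $1/7$ and to $7/8$ otherwise. Define the influence of case $i$ as
$$I_i=\mathbb E_\vartheta\,\mathbb G\left\{\frac{\partial F}{\partial\theta_i}(x;\vartheta)\right\}^2.$$
For trees bounded by one, the proofs show that $\sum_iI_i\le6$.

**Corollary 2.** *In the setting of Theorem 2, fix $\alpha$. Suppose that, for some $\tau>0$ and with probability tending to one, $\max_iI_i\le n^{-1+\varepsilon}$ and $G'\ge\tau$ almost everywhere within distance $\tau$ of $q(1-\alpha)$. Then (4) holds at this $\alpha$ with probability tending to one.*

## 4 Alternative Random Forest Intervals

### 4.1 Split Conformal Prediction Intervals

SC intervals have finite-sample guarantees of Type I (Lei et al., 2018) and Type II (Vovk, 2012). Das et al. (2026) study how to choose the split. Part (b) below shows that no split attains the rate in (4) throughout our setting.

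**Proposition 1.** *Fix $\alpha\in(0,1)$ and $\delta\in(0,1/2)$. There is a constant $b>0$ with the following properties.*

*(a) There is an example satisfying (c.1)–(c.3) in which every interval centered at $f$ with the distribution-free $(\alpha,\delta)$ guarantee has half-width at least $q(1-\alpha)+bn^{-1/2}$, with probability at least $1-2\delta$.*

*(b) There is an example satisfying the conditions of Corollary 2 in which, for every sequence of calibration sizes, the $(\alpha,\delta)$ SC interval has half-width at least $q(1-\alpha)+bn^{-1/3}$, with probability at least $1-2\delta-o(1)$.*

### 4.2 Intervals without Splitting

OOB intervals appear in Johansson et al. (2014) and Zhang et al. (2020). Wang et al. (2023) replace consistency by stability and tail conditions, and bound the marginal coverage of an enlarged interval. The jackknife+-after-bootstrap has marginal coverage at least $1-2\alpha$ (Kim et al., 2020).

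Bian and Barber (2023) show that full conformal prediction and the jackknife+ have no general Type II guarantee. Steinberger and Leeb (2023), Amann et al. (2023) and Liang and Barber (2023) obtain Type II results under stability. For bagged learners with bounded output, optimizing the bounds of Liang and Barber gives a coverage slack of order $n^{-1/10}$. Cho and Awan (2026) avoid splitting by making the training differentially private. To our knowledge, no earlier method combines an assumption-free Type II guarantee with the rate in (4) for the ordinary forest.

### 4.3 Related Techniques

Telescoping over fits of increasing accuracy is the idea of multilevel Monte Carlo (Giles, 2008). Its closest use for certifying a learner is recursive PAC-Bayes (Wu et al., 2024), where the data are divided in advance. Concentrating on cases near a boundary comes from active learning (Balcan et al., 2007), and gradual unmasking of data appears in Lei and Fithian (2018). The statistic (1) is a betting score in the sense of Waudby-Smith and Ramdas (2024).

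Our bound on total influence is a higher-order form of the argument of Soloff et al. (2024). The key step in Lemma 4 exploits the fact that the OR function cannot be approximated at low degree (Nisan and Szegedy, 1994), in an elementary form proved below.

## 5 Concluding Remarks

A distribution-free guarantee for a random forest interval need not cost a reduced training sample. At typical levels, its price in width is nearly that of estimating a quantile from $n$ independent errors. For polynomially convergent forests, the two prices agree to first order.

The results have limits. Validity holds at every level, but without the conditions of Corollary 2 we prove the width bounds only at typical levels. The construction takes polynomially many trees for fixed $\varepsilon$, but the polynomial is large and the constants are not tuned. It establishes what is statistically possible, and we make no claim about performance at practical sample sizes. Finally, the results do not address coverage conditional on a predictor value.

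---

# Supplemental Materials

## S.1 Proofs of Main Results

**Proofs of Theorem 1 and Corollary 1.** We use two lemmas, proved afterwards.

**Lemma 1.** *Let $\Omega_0\supset\Omega_1\supset\dots\supset\Omega_k$ be regions of the space of marked cases, with $\Omega_0$ the whole space. Let $\varphi_t$ be a bounded function supported on $\Omega_{t-1}\setminus\Omega_t$. Suppose $\Omega_t$ and $\varphi_t$ are measurably determined by independent seeds and the unordered marked cases outside $\Omega_{t-1}$. Put $\varphi=\sum_t\varphi_t$. Under (c.1), with probability at least $1-n^{-6}$,*
$$\sum_{i=1}^n\varphi(Z_i,U_i)<n\iint(e^\varphi-1)\,d\mathbb G\,du+8\log n.$$

For a run with radius $r$, write
$$g=1\{|y-f(x)|\le r\},\qquad d(z)=\big||y-f(x)|-r\big|,\qquad g^*=g_0+\sum_{\ell=1}^Lu_\ell.$$

**Lemma 2.** *For $1\le\ell\le L$, if $d(z)\le D_r(x)h_\ell$, then $\pi_{\ell+1}(z)\ge\rho h_\ell/\{1+2D_r(x)\}$, where $\pi_{L+1}=h_{L+1}/\Lambda_L$. The hypothesis holds whenever $g_\ell(z)\ne g(z)$. Moreover, $g^*$ is an indicator, and $g^*(z)\ne g(z)$ implies $d(z)\le a_r(x)$.*

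The fallback interval contains $f_0\pm r_0$, so only (3) needs attention. Condition on $V$, and temporarily treat $r$ and $r_0$ as constants. Apply Lemma 1 to the regions
$$\{u\le\pi_1\}\supset\{u\le\pi_1/2\}\supset\{u\le\pi_2\}\supset\dots\supset\{u\le\pi_L/2\}.$$
Take $\varphi=\log(1+\lambda u_\ell/\pi_\ell)$ on $\{\pi_\ell/2<u\le\pi_\ell\}$, and zero elsewhere. This is permitted because $|\lambda u_\ell/\pi_\ell|\le1/2$ and because $u_\ell$ and $\pi_{\ell+1}$ are computed without the cases in $H_\ell$. In particular, $f_0$ uses only marks above $1-1/\log n>\rho$. We obtain
$$W_r<\tfrac12n\lambda(\mathbb Gg^*-c_0)+8\log n.$$

There are at most $n^4$ pairs $(r,r_0)$, so this holds for all of them with probability at least $1-n^{-2}$. On that event, every accepted radius has $\mathbb Gg^*>c_0$. By Lemma 2, $\{g^*=1\}\subset\{|y-f(x)|\le r+a_r(x)\}$. This proves Theorem 1.

If $c_0<1-\alpha$, at least $j$ calibration residuals lie strictly below their population $(1-\alpha)$ quantile. This has probability at most $\delta$. For the other choice of $j$, exchangeability gives $\mathbb Ec_0\ge1-\alpha$. Corollary 1 follows. □

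**Proof of Lemma 1.** Apply the same rules, with $n$ kept as a parameter, to a Poisson process of marked cases with intensity $n\,d\mathbb G\,du$. Extend the rules arbitrarily wherever they are undefined.

Given the seeds and the points outside $\Omega_{t-1}$, the points inside form a Poisson process with the restricted intensity. This follows by induction, because $\Omega_t$ is fixed under the conditioning and the restrictions to $\Omega_t$ and $\Omega_{t-1}\setminus\Omega_t$ are independent. Successive use of the Poisson exponential formula gives
$$\mathbb E\exp\Big\{\sum_i\varphi(Z_i,U_i)-n\iint(e^\varphi-1)\,d\mathbb G\,du\Big\}=1.$$
By Markov's inequality, the asserted bound fails with probability at most $n^{-8}$. The actual sample is the Poisson process conditioned to have $n$ points, an event of probability at least $1/(e\sqrt n)$. Finally, $e\sqrt n\,n^{-8}\le n^{-6}$. □

**Proof of Lemma 2.** If $d\le D_rh_\ell$, then for $k\le\ell$,
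$$\big||y-f_k|-r\big|+b_k\le d+D_rh_k\le2D_rh_k.$$
Hence $\Lambda_\ell\le1+2D_r$, which is the first claim. If $g_\ell\ne g$, then $d\le|f_\ell-f|\le D_rh_\ell$.

For a given $z$, let $t\in\{1,\dots,L\}$ be the last index with $\pi_t(z)\ge2\lambda$. The sum defining $g^*$ telescopes to $g_t(z)$. If this differs from $g(z)$, then $d\le D_rh_t$ and $\rho h_t/(1+2D_r)\le\pi_{t+1}<2\lambda$. Together these give $d\le a_r$. □

**Proofs of Theorems 2 and 3.** From now on $n$ is large, and $C$ denotes constants independent of $n$ and $r$. Put
$$\bar a(r)=\mathbb Ga_r,\qquad\kappa=\mathbb G\min(1,|f_0-f|),\qquad w(t)=1+\frac1{\max(|t|,n^{-1/2})}.$$
The event $\mathcal E=\{\max_i|Y_i|\le n^\varepsilon\}$ has probability tending to one. Write $P_*$ and $E_*$ for probability and expectation given $\mathcal C_n$. The next three lemmas assume (c.1)–(c.3).

**Lemma 3.** *With probability at least $1-n^{-2}$, if $r_0\le n$, then (1) holds for every grid radius with*
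$$G(r)-c_0\ge C\left\{\bar a(r)+\frac{\lambda\kappa}\rho+\frac{\log n}{n\lambda}\right\}.$$

**Lemma 4.** *Let $e_i=|Y_i-F(X_i;\theta^{(i)})|$, where $\theta^{(i)}$ equals $0$ at $i$ and $3/4$ elsewhere. On $\mathcal E$, for every fixed $r>0$,*
$$E_*\mathbb GD_r^2\le C\sum_{\ell=1}^Lh_\ell^{-2}\sum_iI_i\,P_*(i\in H_\ell^+)+Cn^{-1/2},\tag{S.1}$$
$$P_*(i\in H_\ell^+)\le Cn^\varepsilon(\log n)\,h_{\ell-1}^2\,w(e_i-r).\tag{S.2}$$

**Lemma 5.** *On $\mathcal E$, $\sum_iI_i\le6n^{2\varepsilon}$. Under (c.4), also $\mathbb E\sum_iI_i\le Cn^{\varepsilon-\gamma/17}\log n$.*

Let $\mathcal R$ be the set of grid radii in $(0,3n^\varepsilon]$. The OOB errors $e_i$ depend only on $\mathcal C_n$. Averaging over the grid offset therefore gives
$$E_*\sum_{r\in\mathcal R}w(e_i-r)=\frac1s\int_0^{3n^\varepsilon}w(e_i-r)\,dr\le\frac{Cn^\varepsilon}s.$$
Put $\nu^2=n^{3\varepsilon}(\log n)\sum_iI_i+n^{-1/2}$. Lemma 4, (2) and the Cauchy–Schwarz inequality yield, on $\mathcal E$,
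$$E_*\sum_{r\in\mathcal R}\bar a(r)\le C\,\frac\lambda\rho\,\frac{n^\varepsilon}s\,(\nu+\nu^2).$$
By Lemma 5, $\nu^2\le Cn^{5\varepsilon}\log n$ in Theorem 2, and $\nu^2=O_P(n^{-7\varepsilon})$ in Theorem 3. With the respective choices of $s$, both cases give
$$\sum_{r\in\mathcal R}\bar a(r)=O_P(n^{-\varepsilon}\log^3n).\tag{S.3}$$

In both cases $\log n/(n\lambda)\le s$, and $\lambda\kappa/\rho\le s$ with probability tending to one. For Theorem 2 this uses only $\kappa\le1$. For Theorem 3, apply (c.4) to $f$ and to $f_0$, whose sample size is of order $n/\log n$, to get $\kappa=O_P(n^{-\gamma/3})$. The Monte Carlo error is negligible because $B\ge n^2$.

By Fubini's theorem, it suffices to prove the conclusions with probability tending to one when $\alpha$ is drawn independently and uniformly from an arbitrary compact subinterval of $(0,1)$. The function $G$, the set $\mathcal R$ and the numbers $\bar a(r)$ do not depend on $\alpha$. We work on $\mathcal E$ and on the events of Theorem 1 and Lemma 3. By the beta law of $c_0$, we may also assume $r_0\le n$ and
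$$|c_0-(1-\alpha)|\le n^{-1/2}\log n\le s\log^2n.\tag{S.4}$$

Call $r$ *bad* if $\bar a(r)>s$. Choose $C_1$ so that Lemma 3 accepts every radius that is not bad and has $G(r)\ge c_0+C_1s$. Let $r^\dagger$ be the first grid radius satisfying this inequality. Since $|f|\le n^\varepsilon$, we have $G(2n^\varepsilon)\to1$, so $r^\dagger\in\mathcal R$. Since $G$ is $2K$-Lipschitz, $G(r^\dagger)\le c_0+Cs$. If $r^\dagger$ is not bad, then $\hat r\le r^\dagger$, and
$$G(\hat r)\le c_0+Cs,\qquad c_0\le c(\mathcal I)\le G(\hat r)+2K\bar a(\hat r).\tag{S.5}$$

Consequently, if $r^\dagger$ or $\hat r$ is bad, then some bad $r\in\mathcal R$ satisfies $|G(r)-c_0|\le C\bar a(r)$. By (S.4), it also satisfies
$$|G(r)-(1-\alpha)|\le C\bar a(r)\log^2n.\tag{S.6}$$
The set of $\alpha$ for which this can happen has measure at most $C\log^2n\sum_{r\in\mathcal R}\bar a(r)$. By (S.3), this tends to zero in probability. Thus, with probability tending to one, (S.5) holds and $\bar a(\hat r)\le s$. This proves Theorem 3.

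For Theorem 2, we have $n^{-1/2}\log n\le s$. Hence (S.4) and (S.5) give $|c(\mathcal I)-(1-\alpha)|\le Cs$ and
$$q(1-\alpha-Cs)\le\hat r\le q(1-\alpha+Cs).$$
On the relevant range, $q$ is monotone with values in $[0,2n^\varepsilon]$. The difference between these two bounds therefore has mean at most $Csn^\varepsilon$ over $\alpha$. Markov's inequality and $\bar a(\hat r)\le s$ give (4). □

**Proof of Lemma 3.** Repeat the proof of Theorem 1 with $-\varphi$ in place of $\varphi$. For $|v|\le1/2$, we have $(1+v)^{-1}-1\le-v+2v^2$. So, with probability at least $1-n^{-2}$, for all $(r,r_0)$,
$$W_r>\tfrac12n\lambda\Big\{\mathbb Gg^*-c_0-2\lambda\sum_\ell\mathbb G(u_\ell^2/\pi_\ell)\Big\}-8\log n.\tag{S.7}$$

Given $x$, the event $d\le t$ has probability at most $4Kt$. By Lemma 2, $\mathbb Gg^*\ge G(r)-4K\bar a(r)$.

If $\ell\ge2$ and $u_\ell\ne0$, then $g_\ell$ or $g_{\ell-1}$ differs from $g$. In either case $d\le D_rh_{\ell-1}$. Lemma 2 now gives
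$$2\lambda\,\mathbb G(u_\ell^2/\pi_\ell)\le2\lambda\,\mathbb G\left\{4KD_rh_{\ell-1}\,\frac{1+2D_r}{\rho h_{\ell-1}}\right\}=4K\bar a(r).$$

For $\ell=1$, we have $\pi_1=\rho$ and $\mathbb G(g_1\ne g)\le4K\rho\,\mathbb GD_r$. The indicator $g'=1\{|y-f|\le r_0\}$ satisfies $\mathbb G(g'\ne g_0)\le2K\kappa$. The sets defining $g$ and $g'$ are nested, so $\mathbb G(g\ne g_0)\le|G(r)-c_0|+4K\kappa$. Using $2\lambda/\rho\le1/2$, we get
$$2\lambda\,\mathbb G(u_1^2/\pi_1)\le4K\bar a(r)+\tfrac12|G(r)-c_0|+8K\lambda\kappa/\rho.$$
Substitute these bounds into (S.7), and recall that $L\le1/(2\varepsilon)$. □

**Proof of Lemma 4.** Fix the data, and assume $\mathcal E$.

*Step 1: expansion of the forests.* Let $t_x(S)$ be the expected prediction of a $\theta$-tree at $x$ given its set $S$. This does not depend on $\theta$. Expand it in the orthonormal basis for independent inclusion with probability $3/4$:
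$$t_x(S)=\sum_{Q\subset\{1,\dots,n\}}\hat t_x(Q)\prod_{i\in Q}\frac{4\cdot1\{i\in S\}-3}{\sqrt3},\qquad\sum_Q\hat t_x(Q)^2\le n^{2\varepsilon}.$$
Then $F(x;\theta)=\sum_Q\hat t_x(Q)\prod_{i\in Q}\{(4\theta_i-3)/\sqrt3\}$. The variable $(4\vartheta_i-3)/\sqrt3$ has mean $0$ and variance $1/2$. Hence
$$I_i=\frac{32}3\,\mathbb G\sum_{Q\ni i}2^{-|Q|}\hat t_x(Q)^2.\tag{S.8}$$

Let $\mathcal F_\ell$ record the data, the pool $H_\ell^+$, the marks outside it, and the seeds of earlier rounds. Given $\mathcal F_\ell$, the marks in the pool are independent and uniform on $(0,\pi_\ell(Z_i)/\rho]$. This follows by induction, since each threshold is determined by marks already exposed. So the groups are independent and uniform, and the flags are independent of them and of each other, each with probability $1/7$.

Write $F_A=F(x;\theta^A)$ for every set $A$ of groups, including those for which no forest is grown. Let $\xi_i=-\sqrt3$ if $i$ is flagged, and $\xi_i=1/(2\sqrt3)$ otherwise. Let $\Delta_A$ be the sum of $\hat t_x(Q)\prod_{i\in Q}\xi_i$ over those $Q\subset H_\ell^+$ that meet exactly the groups in $A$. Then
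$$F_A=\sum_{A'\subset A}\Delta_{A'},\qquad\Delta_A=\sum_{A'\subset A}(-1)^{|A\setminus A'|}F_{A'}.\tag{S.9}$$
Orthogonality of the products of the $\xi_i$ gives
$$E\Big[\sum_{A\ne\emptyset}\Delta_A^2\,\Big|\,\mathcal F_\ell\Big]=\sum_{\emptyset\ne Q\subset H_\ell^+}2^{-|Q|}\hat t_x(Q)^2\le n^{2\varepsilon}.\tag{S.10}$$

*Step 2: proof of (S.1).* Let $\mu(x)$ be the largest of $|f(x)-F_\emptyset|$ and the errors $|f_{\ell,A}(x)-F_A|$ in all rounds. There are polynomially many such errors, and the mean of $f$ is exponentially close to $F_\emptyset$. Hoeffding's inequality and $B\ge n^2$ give
$$E_*\mu(x)^2\le Cn^{2\varepsilon-2}\log n\le n^{-1/2}h_L^2.\tag{S.11}$$
In each round,
$$|f_\ell-f|+b_\ell\le3\max_{|A|\le J}|F_A-F_\emptyset|+4\mu,\qquad\max_{|A|\le J}|F_A-F_\emptyset|^2\le2^J\sum_{A\ne\emptyset}\Delta_A^2.$$
By (S.8), the integral over $x$ of the middle expression in (S.10) is at most $\sum_{i\in H_\ell^+}I_i$. Summing over rounds proves (S.1).

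*Step 3: removing one case.* Fix $i$. Perform the run with case $i$ deleted, keeping the parameter $n$, the seeds and all other marks. Denote its quantities by a superscript $\circ$. As long as $i$ stays in the holdout set, the two runs grow identical forests. The deleted run is independent of $U_i$, so
$$P_*(i\in H_\ell^+)\le h_{\ell-1}\,E_*\{1/\Lambda_{\ell-1}^\circ(Z_i)\}.\tag{S.12}$$
Put $\zeta=\min(1,|e_i-r|)$. If $\zeta<n^{-1/2}$, then (S.2) follows at once, because $h_{\ell-1}\ge n^{-1/2}$. Assume from now on that $\zeta\ge n^{-1/2}$.

Relations (S.9)–(S.11) hold for the auxiliary forests of the deleted run, with $t_x$ restricted to sets omitting $i$. Evaluate everything at $x=X_i$. In every round, $F_\emptyset^\circ=F(X_i;\theta^{(i)})$. This is at distance at least $\zeta$ from both targets $y_\pm=Y_i\pm r$.

*Step 4: few groups can move the prediction to a target.* Fix a round $k$ and a target $y_\pm$. Say that a group *hits* the target if
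$$|F_A^\circ-y_\pm|\le2^{-J-1}\zeta\quad\text{for every }A\text{ that contains the group and has }|A|\le J.$$
Let $N$ be the number of such groups, and let $A$ consist of $J$ of them. Subtract $y_\pm$ from every term of the alternating sum in (S.9), which leaves its value unchanged. The term for the empty set has magnitude at least $\zeta$, and the others total at most $\zeta/2$. Thus $|\Delta_A^\circ|\ge\zeta/2$. By (S.10),
$$E\left[\binom NJ\,\Big|\,\mathcal F_k^\circ\right]\le\frac{4n^{2\varepsilon}}{\zeta^2}\le n^2.$$
Since $N\le J+J\binom NJ^{1/J}$, Jensen's inequality gives $E[N\mid\mathcal F_k^\circ]\le2Jn^{2/J}$. The $M$ groups are conditionally exchangeable, so
$$P(\text{group 1 hits one of the targets in round }k\mid\mathcal F_k^\circ)\le28Jn^{2/J}\rho.\tag{S.13}$$
This event is determined by the marks outside $H_k^\circ$ and the earlier rounds. It therefore belongs to $\mathcal F_{k+1}^\circ$.

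*Step 5: proof of (S.2).* Suppose $\Lambda_{\ell-1}^\circ(Z_i)\le v$, where $v\ge1$, and $\mu^\circ(X_i)\le h_L$. In each round $k<\ell$, one of the targets satisfies $|f_k^\circ-y_\pm|+b_k^\circ\le vh_k$. Hence $|F_A^\circ-y_\pm|\le2vh_k$ for all $A\ni1$ with $|A|\le J$.

Let $k_0\ge1$ be the first index with $2vh_{k_0}\le2^{-J-1}\zeta$. Then group 1 hits a target in every round $k_0\le k<\ell$. By (S.13) and $2L/J\le\varepsilon$, the probability of this is at most
$$(28Jn^{2/J})^L\rho^{\ell-k_0}\le Cn^\varepsilon\frac{h_{\ell-1}}{h_{k_0-1}}\le\frac{Cn^\varepsilon vh_{\ell-1}}\zeta.$$
The bound also holds when $k_0\ge\ell$, since its left side is then at least one. By (S.11), $P_*\{\mu^\circ(X_i)>h_L\}\le n^{-1/2}$. Splitting the following integral at $v=n$, we obtain
$$E_*\frac1{\Lambda_{\ell-1}^\circ(Z_i)}=\int_1^\infty P_*\{\Lambda_{\ell-1}^\circ(Z_i)\le v\}\frac{dv}{v^2}\le\frac{Cn^\varepsilon(\log n)h_{\ell-1}}\zeta+2n^{-1/2}.$$
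Since $n^{-1/2}\le h_{\ell-1}$ and $1/\zeta\le w(e_i-r)$, (S.12) gives (S.2). □

**Proof of Lemma 5.** The first claim follows from (S.8) and $k2^{-k}\le1/2$.

For the second, let the data be random. By (c.3), $\mathbb E\max(1,\max_iY_i^2)\le n^\varepsilon$ for large $n$. For a fixed set $S$ of size $N\ge n_*$, the variable $t_x(S)$ is a U-statistic of order $n_*$. Its kernel does not depend on $N$, and neither does its mean, which we call $\bar t_x$. By the variance formula of Hoeffding (1948), its variance integrated over $x$ has the form
$$\sigma_N^2=\sum_{k=1}^{n_*}v_k\binom{n_*}k\Big/\binom Nk,\qquad v_k\ge0,\quad\sum_kv_k\le n^\varepsilon.$$
For $N\ge0.8n$ and $k\le n_*$, we have $\binom{n_*}k/\binom Nk\le(7/8)^k$ and $\binom nk/\binom Nk\le3^k$. Splitting the sum at any $k$ gives
$$\sigma_N^2\le3^k\sigma_n^2+(7/8)^kn^\varepsilon.$$
The U-statistic on all $n$ cases is exponentially close in $L^2$ to the infinite forest, so $\sigma_n^2\le Cn^{-\gamma}$. Taking $k=\lfloor\gamma\log n/(2\log3)\rfloor$ yields $\sigma_N^2\le Cn^{\varepsilon-\gamma/17}$.

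Except with exponentially small probability, the support of $\vartheta$ has at least $0.82n$ cases. A $\vartheta$-tree then has $|S|\ge n_*$, again except with exponentially small probability. Given its size, $S$ is a uniform subset of the support. So $F(x;\vartheta)$ is exponentially close in $L^2$ to $t_x(\operatorname{supp}\vartheta)$, and
$$\mathbb E\,\mathbb G\sum_{Q\ne\emptyset}2^{-|Q|}\hat t_x(Q)^2=\mathbb E\,\mathbb G\operatorname{Var}_\vartheta F(x;\vartheta)\le\mathbb E\,\mathbb G\{F(x;\vartheta)-\bar t_x\}^2\le Cn^{\varepsilon-\gamma/17}.$$
Summing (S.8) over $i$ introduces a factor $|Q|$. Terms with $|Q|\le\log_2n$ cost a factor $C\log n$. The remaining terms contribute at most $Cn^{\varepsilon-1}\log n$. □

**Proof of Corollary 2.** For $\ell\ge2$, the definition of $\Lambda_{\ell-1}$ and (c.2) give $\mathbb G(1/\Lambda_{\ell-1})\le Ch_{\ell-1}\log n$. Apply Lemma 1 with $\varphi$ equal to the indicator of the region defining the pool. Except with probability $Ln^{-4}$, every pool of every run satisfies
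$$|H_\ell^+|\le Cnh_{\ell-1}^2\log n.$$
This is trivial for $\ell=1$.

Now condition on $\mathcal C_n$, $V$ and $f$. By Markov's inequality, with probability tending to one the conditional probability of an exception is at most $1/n$, and $\mathbb G(f-F_\emptyset)^2\le1/n$. Step 2 of the proof of Lemma 4 then bounds the conditional mean of $\mathbb GD_r^2$ by $Cn^{3\varepsilon}\log n$, for every grid radius. The conditional mean of $\bar a(r)$ is thus at most $sn^{-3\varepsilon}$.

By the slope condition, a bad radius satisfying (S.6) must have
$$\bar a(r)\ge\frac{\max\{s,\min(1,|r-q(1-\alpha)|)\}}{C\log^2n}.$$
Markov's inequality, summed over $\mathcal R$, bounds the probability that such a radius exists by $Cn^{-3\varepsilon}(\log n+n^\varepsilon)\log^2n\to0$. So (S.5) holds with $\bar a(\hat r)\le s$, with probability tending to one. The slope condition then gives $|\hat r-q(1-\alpha)|\le Cs$. □

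## S.2 Proof of the Lower Bounds

**Proof of Proposition 1.** Let $z$ be the $(1-\alpha)$ quantile of $|N(0,1)|$.

(a) Let $X$ be constant, let every tree predict zero, and let $Y\sim N(0,1)$. Then $q(1-\alpha)=z$. Under the alternative $Y\sim N(0,(1+\delta/\sqrt n)^2)$, validity forces a half-width of at least $z(1+\delta/\sqrt n)$ with probability at least $1-\delta$. The Kullback–Leibler divergence between the two laws of the sample is at most $\delta^2$. By Pinsker's inequality, the same event has probability at least $1-2\delta$ under the first law.

(b) Let $X$ be uniform on $\{1,\dots,n\}$, and independently let $Y\sim N(1,1)$. Let a tree predict $1$ at values of $x$ present in its sample and $0$ elsewhere, and take $B=\infty$. Conditions (c.1)–(c.3) and the slope condition hold.

For each $x$, the influences at $x$ sum to at most $6$, and all cases with $X_i\ne x$ have equal influence there. With probability tending to one, there are at least $n/2$ such cases for every $x$. Then $\max_iI_i\le18/n$, so Corollary 2 applies.

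A forest on $N$ cases, of which $N_x$ have predictor $x$, predicts $1-(1-N_x/N)^N$. Let $\Psi_t(u)=\mathbb P\{|N(u,1)|\le t\}$, which is strictly decreasing in $u\ge0$ for $t>0$. We have $|(1-N_x/N)^N-e^{-N_x}|\le1/N$, and this difference is nonzero for at most $N$ values of $x$. The absolute error of this forest therefore has distribution function
$$G_N(t)=\frac1n\sum_x\Psi_t(e^{-N_x})+O(1/n).\tag{S.14}$$

Let $r_{\rm SC}$ be the SC half-width with $k$ calibration cases. If it is infinite there is nothing to prove. Otherwise $G_{n-k}(r_{\rm SC})$ is distributed as an order statistic of $k$ uniform variables, so its density is at most $C\sqrt k$ on $[1-\alpha,1-\alpha/2]$. For a small constant $b_1>0$, validity then implies
$$G_{n-k}(r_{\rm SC})\ge1-\alpha+b_1/\sqrt k$$
with probability at least $1-2\delta$. On this event $r_{\rm SC}\ge z$. Since $q(1-\alpha)\le z+1$, we may also assume $r_{\rm SC}\le z+2$.

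Let $T$ count the values of $x$ that occur exactly once in the sample, that occurrence being a calibration case. By (S.14), for some $b_2>0$,
$$G(r_{\rm SC})\ge1-\alpha+b_1/\sqrt k+b_2T/n-O(1/n).$$
If $k\le n^{2/3}$, the term $b_1/\sqrt k$ is at least $b_1n^{-1/3}$. If $k>n^{2/3}$, then $\mathbb ET\ge k/e$, and the bounded differences inequality gives $T\ge k/3$ with probability tending to one. In both cases $G(r_{\rm SC})\ge1-\alpha+bn^{-1/3}$ for a suitable $b>0$. Since $G$ is $1$-Lipschitz, $r_{\rm SC}\ge q(1-\alpha)+bn^{-1/3}$. □
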